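# A BLOCKWISE BACKWARD STABLE METHOD FOR TREE-STRUCTURED EQUALITY CONSTRAINED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Kalman smoothing and linear-quadratic control lead to equality constrained least squares problems whose nonzero blocks form a tree. We give a deterministic method for all problems with this structure. It takes $O(Nd^3)$ operations, where $N$ is the number of block rows and columns and $d$ bounds the total dimension of any one of them and its neighbours. It uses the working precision $u$, with one extra integer exponent attached to each number. Assume the standard model of floating point arithmetic, without overflow or underflow, and suppose that $\epsilon=p(d)u\le 1/2$ for a fixed polynomial $p$. We prove that the entire computed solution exactly solves a single nearby problem with the same structure and right-hand side. Each block is perturbed by at most $\epsilon$ relative to its own norm, and each least squares term acquires a scalar weight within a factor $e^{\ell\epsilon}$ of 1, where $\ell$ is the diameter of the tree. The method may instead report singularity, but only if a perturbation of this size destroys the usual rank conditions. The bounds contain no condition number or growth factor.

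*Key words:* Constrained least squares problem, structured backward error, strong stability, rounding error analysis, Kalman smoothing, linear-quadratic control

*AMS subject classification:* 65F20, 65G50, 93E14

## 1 The block LSE problem.

We study the equality constrained least squares problem in the block form

$$\text{LSE}:\qquad \min_x\ \sum_{i\in\mathcal L}\Big\|b_i-\sum_j A_{ij}x_j\Big\|^2\quad\text{subject to}\quad \sum_j A_{ij}x_j=b_i,\quad i\in\mathcal C. \tag{1.1}$$

The blocks may have any shape and rank, and unmarked norms are 2-norms. Let $A_{\mathcal L}$ and $A_{\mathcal C}$ contain the two kinds of block row. The solution and the Lagrange multipliers exist and are unique when

$$A_{\mathcal C}\ \text{has full row rank},\qquad \operatorname{null}(A_{\mathcal L})\cap\operatorname{null}(A_{\mathcal C})=\{0\}. \tag{1.2}$$

We assume that the block rows and block columns are the nodes of a tree, that each edge joins a row to a column, and that $A_{ij}=0$ unless $i$ and $j$ are joined. The tree has $N\ge2$ nodes and diameter $\ell$, and $d$ is the largest sum of the dimensions of a node and its neighbours. The dense LSE problem is the case of one block column. Other cases are block bidiagonal problems, fixed-interval smoothing with possibly singular covariances, and optimal control with state equality constraints.

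In these applications the blocks describe different objects, often on different scales, and a zero block says that two quantities do not interact. It is therefore natural to measure the quality of a computed $\widehat x$ by its *blockwise backward error*. This is the infimum of the $\eta$ for which $\widehat x$ solves (1.1) after perturbations with

$$\|\Delta A_{ij}\|\le\eta\|A_{ij}\|,\qquad \|\Delta b_i\|\le\eta\|b_i\|. \tag{1.3}$$

A method that keeps $\eta$ small is strongly stable in the sense of Bunch [4]. For a smoother it means that the computed trajectory is the exact answer for a nearby dynamical model.

For the dense problem, Cox and Higham [6, Thm. 3.1] prove that the null space method is stable in a mixed forward/backward sense. They also give a backward error result [6, Thm. 3.2], but it changes each right-hand side by a multiple of $u$ times the norms of the matrix and of $\widehat x$, and they point out that this falls short of backward stability. With one block column the gap is easily closed: the exact solution in the mixed result is $(I+E)\widehat x$ for a small $E$, and $I+E$ can be absorbed into the matrices.

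With two block columns the gap is unbounded. Consider

$$\min\ \left\|\begin{bmatrix}0\\1\end{bmatrix}-x_1\right\|^2+x_2^2\quad\text{subject to}\quad \begin{bmatrix}1&0\\0&0\end{bmatrix}x_1-\begin{bmatrix}0\\ \delta\end{bmatrix}x_2=0, \tag{1.4}$$

where $\delta>0$. The point $\widehat x_1=[0,\ 1]^T$, $\widehat x_2=2$ becomes the exact solution when the right-hand side of the constraint is changed by a vector of norm $2\delta\|\widehat x_1\|$. With suitable multipliers it therefore has a blockwise relative residual of at most $2\delta$ in the augmented system. Under (1.3), however, the origin stays feasible, so for $\eta<1$ optimality of $\widehat x$ requires $2(1-\eta)\le1+\eta$. The blockwise backward error is at least $1/3$, however small $\delta$ is.

The existing analyses do not bound (1.3). Row-wise results for weighted and constrained problems [5, 7, 15] allow zero blocks to fill in and contain growth factors. Iterative refinement can give a small componentwise residual in the augmented system [2, 3], but it needs assumptions on the conditioning, and the residual test allows the two copies of the matrix to be perturbed differently. For scalar blocks, relative perturbations on a tree are equivalent to diagonal scalings, a fact exploited by Demmel and Gragg [8]. This equivalence fails for normwise perturbations of ill conditioned blocks.

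In state estimation, Verhaegen and Van Dooren [20] and Slock [16] study how rounding errors propagate through filters, and Aravkin et al. [1] relate the stability of smoothers to eigenvalue bounds for a block tridiagonal matrix. The orthogonal smoothers of Paige and Saunders [14] and Gargir and Toledo [9] require nonsingular covariances. Krämer and Tronarp [13] allow singular observation noise and demonstrate robustness experimentally. We know of no published smoother with a bound of the form (1.3) that is free of condition numbers.

We obtain such a bound for every problem (1.1) on a tree, in $O(Nd^3)$ operations. If $\epsilon=p(d)u\le1/2$ and $\ell\epsilon\le1$, where $p$ is a fixed polynomial, our method either has blockwise backward error at most $5\ell\epsilon$ or correctly reports that the matrix is within blockwise distance $\epsilon$ of violating (1.2). The main idea is that, beyond small residuals, strong stability on a tree requires just one scalar balance law at each node. We carry the relevant scalars through the back substitution and restore the law after every plane rotation.

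Section 2 describes the method. Section 3 shows that it produces small residuals and satisfies the balance laws. In Section 4 we turn these properties into a structured perturbation and prove the main result, Theorem 4.2. Section 5 applies it to smoothing and control.

## 2 The method.

We first write the augmented system so that rows and columns look alike. Each node $a$ has an unknown vector $z_a$, a vector $f_a$ and a scalar $\theta_a$. For a column $j$ we put $z_j=x_j$, $f_j=0$ and $\theta_j=0$. For a row $i$ we put $f_i=b_i$. If $i\in\mathcal L$ then $z_i$ is the residual and $\theta_i=1$, while if $i\in\mathcal C$ then $z_i$ is the multiplier and $\theta_i=0$.

Choose a root and let $a'$ denote the parent of $a$. Put $K_a=A_{aa'}$ if $a$ is a row and $K_a=-A_{a'a}^T$ if $a$ is a column. The optimality conditions for (1.1) are

$$\theta_a^2z_a+K_az_{a'}-\sum_cK_c^Tz_c=f_a\qquad\text{for all }a. \tag{2.1}$$

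Here and below $c$ runs over the children of $a$, and terms containing $a'$ are zero at the root. Until the end of this section we suppose instead that every $\theta_a$ is positive.

Eliminating the descendants of $a$ reduces its equation to

$$R_a^T(R_az_a-h_a)+K_az_{a'}=0, \tag{2.2}$$

with $R_a$ nonsingular. To see this, assume (2.2) for the children and form

$$W=\begin{bmatrix}\theta_aI\\ R_c^{-T}K_c\\ \vdots\end{bmatrix},\qquad g=\begin{bmatrix}f_a/\theta_a\\ h_c\\ \vdots\end{bmatrix}, \tag{2.3}$$

with one block for $a$ and one for each child. Then (2.1) reads $W^T(Wz_a-g)+K_az_{a'}=0$, and (2.2) follows from any orthogonal reduction

$$U^T[\,W\ \ g\,]=\begin{bmatrix}R_a&h_a\\0&k_a\end{bmatrix}. \tag{2.4}$$

For the back substitution define

$$s_a=R_az_a,\qquad r_a=R_a^{-T}K_az_{a'},\qquad \pi_a=s_a^Tr_a=z_a^TK_az_{a'}.$$

By (2.2), $s_a+r_a=h_a$. Hence the vectors

$$s=U\begin{bmatrix}s_a\\0\end{bmatrix},\qquad r=U\begin{bmatrix}r_a\\k_a\end{bmatrix} \tag{2.5}$$

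satisfy $s=Wz_a$ and $s+r=g$. Denote their blocks by $s[a],s[c]$ and $r[a],r[c]$. Then $s[c]=r_c$ and $r[c]=s_c$, so (2.5) supplies the vectors for the children.

Since $U$ is orthogonal, we also have $\pi_a=s[a]^Tr[a]+\sum_c\pi_c$. This is the balance law. It is the analogue of Tellegen's conservation of power in an electrical network [18].

We now specify how (2.4) and (2.5) are computed.

ALGORITHM 2.1. (REDUCTION) Let $W\in\mathbb R^{m\times n}$. Sort the rows of $[\,W\ \ g\,]$ by decreasing norm of the rows of $W$, and call all rows active. For $k=1,\dots,n$, carry out stage $k$:

1. Let $i_k$ be the active row of $W$ of largest norm. Multiply $W$ on the right by a Householder matrix $H_k$, acting on columns $k,\dots,n$, that zeros entries $k+1,\dots,n$ of this row.
2. For each other active row $i$, in increasing order, rotate rows $i_k$ and $i$ of $[\,W\ \ g\,]$ so as to zero $w_{ik}$. Store the rotation and the two overwritten entries of $g$.
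3. Make row $i_k$ inactive.

At the end, rows $i_1,\dots,i_n$ form an upper triangular matrix $R_0$, and the other rows of $W$ are zero. The factor in (2.4) is $R=R_0Q^T$, where $Q=H_1\cdots H_n$, and it is kept in this factored form. We suppress row permutations in the notation.

Each stage treats the heaviest row as the null space method treats a constraint. Pivoted transformations from the right followed by transformations from the left also appear in [11, 17]. Here they alternate, which is what gives the polynomial bounds of Lemma 3.1.

We evaluate (2.5) by undoing the rotations in reverse order. In exact arithmetic the next algorithm just returns $s=G^Ts^+$, $r=G^Tr^+$ and $\pi=\pi^+$. Its purpose is to maintain both $s+r=g$ and $s^Tr=\pi$ under rounding.

ALGORITHM 2.2. (UNDOING A ROTATION) Let $G$ be the rotation that took $g$ to $g^+$, and let $(s^+,r^+,\pi^+)$ be given.

1. Put $\bar s=|G^T||s^+|$ and $\bar r=|G^T||r^+|$. Copy to $s$ and $r$ the entries of $s^+$ and $r^+$ on which $G$ does not act. For each of the two remaining indices $j$, if $\bar s_j\le\bar r_j$, set $s_j=(G^Ts^+)_j$ and $r_j=g_j-s_j$. Otherwise set $r_j=(G^Tr^+)_j$ and $s_j=g_j-r_j$.
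2. Among all $m$ indices, choose $j$ to maximize
$$\chi_j=|s_j-r_j|\,\min\{\bar s_j,\ \bar r_j,\ |s_j-r_j|\}. \tag{2.6}$$
3. If $\chi_j\le|\pi^+|$, set $\pi=s^Tr$ and stop.
4. Otherwise set $\pi=\pi^+$ and $q=\pi-\big(\sum_{l\ne j}s_lr_l\big)$. If $|r_j|\ge|s_j|$, make the successive replacements
$$r_j\leftarrow\tfrac12\Big(g_j+\operatorname{sign}(r_j-s_j)\sqrt{g_j^2-4q}\Big),\qquad s_j\leftarrow q/r_j. \tag{2.7}$$
If $|r_j|<|s_j|$, do the same with $s$ and $r$ interchanged.

ALGORITHM 2.3. (SOLUTION OF (2.1)) From the leaves to the root, form (2.3) and apply Algorithm 2.1. At the root set $s_a=h_a$, $r_a=0$ and $\pi_a=0$. Then, from the root to the leaves, do the following at each node $a$.

1. Compute $z_a=R_a^{-1}s_a$.
2. Starting from $[s_a;\,0]$, $[r_a;\,k_a]$ and $\pi_a$, undo the rotations of node $a$ by Algorithm 2.2. Call the result $(s,r,\pi)$.
3. Find the block $v$ with the largest $|s[v]|^T|r[v]|$. For every other block $w$ set $\pi[w]=s[w]^Tr[w]$. Then set $\pi[v]=\pi-\big(\sum_{w\ne v}\pi[w]\big)$.
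4. For each child set $s_c=r[c]$, $r_c=s[c]$ and $\pi_c=\pi[c]$.

A node has at most $d^2$ rotations, each costing $O(d)$ operations to apply or undo. Its remaining work is $O(d^3)$. The total is $O(Nd^3)$ operations and $O(Nd^2)$ storage.

It remains to deal with the zero values of $\theta_a$. We replace them by a positive parameter $\tau$ and let $\tau\to0$ symbolically. For the constraints this is the method of weighting [19], whose limit is also taken analytically in [7].

Every number is stored as $\xi\tau^k$, with $\xi$ a floating point number and $k$ an integer. Products, quotients and square roots act on $\xi$ and $k$ in the obvious way. Numbers with equal exponents are added by adding their coefficients, and the sum of two nonzero numbers with different exponents is taken to be the one with the smaller exponent. Comparisons are decided as they would be for small $\tau>0$. Thus $k$ simply extends the exponent field.

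If a nonzero entry of some computed $z_a$ has a negative exponent, we *report singularity*. Otherwise we set $\tau=0$ and return the vectors $\widehat x_j=z_j$. We call the whole process the *tree method*.

## 3 Error analysis.

Our only assumption on the arithmetic is that comparisons are exact and that

$$fl(x\operatorname{op}y)=(x\operatorname{op}y)(1+\delta),\qquad|\delta|\le u,\qquad \operatorname{op}=+,-,*,/, \tag{3.1}$$

with the same bound for square roots.

We write $C$ for a quantity bounded by a polynomial in $d$, and $\epsilon$ for one bounded by such a polynomial times $u$. The polynomials may differ between occurrences, but they never depend on the data, the node or $N$. We assume $u$ is so small that each $\epsilon$ is below whatever absolute constant is required. Together these requirements amount to one condition $p(d)u\le1/2$. Constants in $O(\cdot)$ are absolute. To show that errors do not compound along the tree, we give fixed constants for the two properties that are passed between nodes, (3.2) and (3.9).

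We use three standard consequences of (3.1) [10, Sections 19.3 and 19.6, Thm. 8.5]. Applying a Householder transformation to $v$ gives $H(v+\Delta v)$ with $\|\Delta v\|\le\epsilon\|v\|$. Applying a rotation gives $Gv+e$ with $|e|\le O(u)|G||v|$. Substitution solves a triangular system exactly after relative changes of size $\epsilon$ in the entries of the matrix. Here $H$ and $G$ are the exactly orthogonal matrices defined by the computed entries that they are to eliminate.

Let $\nu(X)$ denote the vector of row norms of $X$, so that $\nu(PX)\le|P|\nu(X)$. We begin with the reduction.

LEMMA 3.1. *Let $W\in\mathbb R^{m\times n}$, $m\le d$, contain the rows of $\theta I_n$ for some $\theta>0$. Then Algorithm 2.1 runs to completion, and*

$$R=\Sigma Z,\qquad \Sigma\ \text{diagonal and nonsingular},\qquad \|Z\|\le5d,\quad\|Z^{-1}\|\le5d. \tag{3.2}$$

*Moreover, if $G_1,\dots,G_T$ are its rotations and the $P_t$ are any matrices with $|P_t-G_t^T|\le\epsilon|G_t^T|$, then*

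$$P_1\cdots P_T\begin{bmatrix}R\\0\end{bmatrix}=W+\Delta W,\qquad\nu(\Delta W)\le\epsilon\,\nu(W). \tag{3.3}$$

PROOF. Suppose first that all the pivot rows are nonzero. Multiply each intermediate matrix on the right by those $H_k$ that have not yet been applied. This changes neither the row norms nor the zeros created so far in the active rows. Count each Householder transformation as a step with $G_t=P_t=I$. We obtain matrices $W_0=WQ,W_1,\dots,W_T$, with $T\le d^2$ and

$$W_t=G_tW_{t-1}+\Delta_t,\qquad\nu(\Delta_t)\le\epsilon|G_t|\nu(W_{t-1}). \tag{3.4}$$

Put $\alpha=\nu(W)$. Let $\mathcal A_k$ be the set of rows active at the start of stage $k$. Just after $H_k$ is applied, the pivot row is $\pm\rho_ke_k^T$ with $\rho_k>0$. All subsequent rotations act within $\mathcal A_k$, so by the choice of pivot

$$\|W_t(\mathcal A_k,:)\|_F\le2\sqrt m\,\rho_k\quad\text{from the start of stage $k$ onwards}. \tag{3.5}$$

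During stage $k$ the pivot entry stays at least $\rho_k/2$ in modulus. Hence the sine of the rotation that treats a row $w$ is at most $2\|w\|/\rho_k$ in modulus.

*Conditioning.* Let $k$ and $l$ be such that $i_1,\dots,i_k\le l$. For $j\le k$, write the pivot row of stage $j$, at the moment when the rows up to $l$ have been treated, as $\sigma_jv_j$, where the $j$th entry of $v_j$ is 1. Then $\|v_j\|\le4\sqrt m$. Let $V$ be the unit upper triangular matrix with rows $v_1,\dots,v_k,e_{k+1}^T,\dots,e_n^T$. We claim that

$$\|V\|\le4d,\qquad\|V^{-1}\|\le4d. \tag{3.6}$$

The first bound is immediate. For the second, fix $j\le k$ and let $X$ consist of the rows up to $l$ in $\mathcal A_j$, just after $H_j$ is applied. In each stage the rotations involving rows beyond $l$ come last. They affect no row up to $l$ except the pivot row, which then becomes inactive. Therefore, apart from an error of norm $\epsilon\rho_j$, an orthogonal transformation takes $X$ to the rows $\sigma_jv_j,\dots,\sigma_kv_k$ together with a matrix $Y$ whose first $k$ columns vanish.

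By (3.5), $|\sigma_j|,\dots,|\sigma_k|$ and $\|Y\|$ are at most $2\sqrt m\rho_j$. Since $X$ contains the row $\pm\rho_je_j^T$, every vector $y$ satisfies

$$\rho_j|y_j|\le\|Xy\|\le2\sqrt m\,\rho_j\|Vy\|+\epsilon\rho_j\|y\|.$$

For $j>k$ we have $|y_j|\le\|Vy\|$. Hence $\|y\|\le2d\|Vy\|+\epsilon\|y\|$, which proves (3.6).

Now take $l=m$ and $k=n$. The rows of $R_0$ differ from the rows $\sigma_jv_j$ only by the errors in later Householder steps. Thus $R_0=\operatorname{diag}(\sigma_j)(V+\Delta V)$ with $\|\Delta V\|\le\epsilon$, and (3.2) follows.

*Row growth.* We next show that

$$\nu(W_t)\le C\alpha\quad\text{for all }t. \tag{3.7}$$

Fix a row $i$, and let $w^{(j)}$ be its value after stage $j$. Suppose that $i_1,\dots,i_k<i$, and use the construction above with $l=i-1$. For $j\le k$,

$$w^{(j)}=\zeta_jw^{(j-1)}-\xi_jv_j+\delta_j,\qquad|\zeta_j|\le1,\quad\|\delta_j\|\le\epsilon\|w^{(j-1)}\|.$$

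Here $\zeta_j$ is the cosine, and the error bound follows from (3.4) because $|\xi_j|\le2\|w^{(j-1)}\|$ and $\|v_j\|\le4\sqrt m$. Multiply on the right by the last $n-k$ columns of $V^{-1}$. This annihilates every $v_j$. It preserves the norm of $w^{(k)}$, whose first $k$ entries are zero. So $\|w^{(k)}\|\le4d(\alpha_i+\sum_{j\le k}\|\delta_j\|)$, and induction on $k$ gives $\|w^{(k)}\|\le8d\alpha_i$.

If some pivot index is at least $i$, let $k$ be the first stage with $i_k\ge i$. The bound just proved applies to row $i_k$ up to that stage, so by the initial sorting $\rho_k\le9d\alpha_{i_k}\le10d\alpha_i$. Since $i\in\mathcal A_k$, (3.5) bounds row $i$ from then on. This proves (3.7).

*Products of rotations.* If step $t$ belongs to stage $k$, define the vector $\beta_t$ by

$$(\beta_t)_i=\min\big(\{\alpha_i\}\cup\{\rho_j:\ j\le k,\ i\in\mathcal A_j\}\big).$$

These vectors do not increase with $t$. By (3.5) and (3.7), both $\nu(W_{t-1})$ and $\nu(W_t)$ are at most $C\beta_t$. We claim that

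$$|G_{t'}^T\cdots G_t^T|\,\beta_t\le C\beta_{t'},\qquad t'\le t. \tag{3.8}$$

Take any $y$ with $|y|\le\beta_t$ and apply $G_t^T,G_{t-1}^T,\dots,G_{t'}^T$ in turn. For $j\le k$, as long as the rotations belong to stage $j$ or later, $\|y(\mathcal A_j)\|$ is unchanged and so is at most $\sqrt m\rho_j$. This gives the required bounds in terms of the $\rho_j$.

For the bound in terms of $\alpha_i$, a rotation of stage $j$ with pivot row $i$ leaves $|y_i|\le\sqrt m\rho_j\le C\alpha_i$. One in which $i$ is the other row has sine at most $C\alpha_i/\rho_j$, and so increases $|y_i|$ by at most $C\alpha_i$. There are at most $n$ rotations of the second kind. Since the signs in $y$ were arbitrary, (3.8) follows.

Expand $P_1\cdots P_{t-1}$ in the differences $P_j-G_j^T$, and apply (3.8) to each difference and to each run of unperturbed factors. This gives

$$|P_1\cdots P_{t-1}|\,\beta_t\le C(1+\epsilon)^T\alpha\le C\alpha.$$

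Also, (3.4), (3.8) and $|G_t|=|G_t^T|$ give $\nu(W_{t-1}-P_tW_t)\le\epsilon\beta_t$. Now (3.3) follows from the identity

$$W_0-P_1\cdots P_TW_T=\sum_tP_1\cdots P_{t-1}(W_{t-1}-P_tW_t).$$

Finally, suppose all active rows vanished at the start of some stage $k\le n$. The proof of (3.3), applied to the completed stages, would give a matrix $W+\Delta W$ of rank less than $n$. This is impossible, since it contains a block $\theta(I+E)$ with $\|E\|\le\epsilon$. □

The analysis of Algorithm 2.2 rests on two properties of plane rotations. For a rotation $G$ put $E=|G^T||G|$. This is the identity except for two off-diagonal entries equal to $\mu=2|\cos\phi\sin\phi|\le1$, where $\phi$ is the angle of rotation.

LEMMA 3.2. *We have $E|G^T|\le3|G^T|$. If $|v-Gw|\le\eta|G||w|$ with $\eta\le1/6$, then $|w-G^Tv|\le6\eta|G^T||v|$.*

PROOF. The first assertion follows by multiplying out the $2\times2$ matrices. For the second, $e=w-G^Tv$ satisfies $|e|\le\eta E|w|\le\eta E(|G^T||v|+|e|)$. Iterating, and using $\|E\|\le2$, gives $|e|\le\sum_{k\ge1}(3\eta)^k|G^T||v|$. □

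The next lemma is the key to restoring the balance law. It shows that a rounding error in $s^Tr$ is either small relative to $s^Tr$ itself or small relative to some $\chi_j$. In the second case it can be removed by moving one pair $(s_j,r_j)$ along the line $s_j+r_j=g_j$.

LEMMA 3.3. *Let $s$ and $r$ be any vectors, let $\bar s\ge E|s|/6$ and $\bar r\ge E|r|/6$, and define $\chi_j$ by* (2.6). *Then*

$$(E|s|)^T(E|r|)\le8\,s^Tr+144\sum_j\chi_j .$$

PROOF. Let $\chi_j^\circ$ be the value of (2.6) with $E|s|$ and $E|r|$ in place of $\bar s$ and $\bar r$, so that $\chi_j^\circ\le6\chi_j$. If $s_jr_j<0$ then $|s_j-r_j|\ge\max\{|s_j|,|r_j|\}$, and so $\chi_j^\circ\ge|s_jr_j|$. Therefore

$$|s|^T|r|\le s^Tr+2\sum_j\chi_j^\circ .$$

Let $G$ act on indices 1 and 2. Then

$$(E|s|)^T(E|r|)\le2|s|^T|r|+2\mu|s_1r_2|+2\mu|s_2r_1|.$$

By symmetry we may assume that $|r_2|$ is the largest of $|s_1|,|s_2|,|r_1|,|r_2|$, so that $|s_2r_1|\le|s_2r_2|$. If $|s_2|\ge|r_2|/2$ then $|s_1r_2|\le2|s_2r_2|$. Otherwise $|s_2-r_2|\ge|r_2|/2$, and all three terms in the minimum defining $\chi_2^\circ$ are at least $\mu|s_1|/2$, so $\mu|s_1r_2|\le4\chi_2^\circ$. In both cases $(E|s|)^T(E|r|)\le8|s|^T|r|+8\chi_2^\circ$, and the result follows. □

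We call a triple $(s,r,\pi)$ *$\eta$-balanced for $g$* if

$$|s+r-g|\le C_0u\,(|s|+|r|),\qquad|\pi-s^Tr|\le\eta\,|s|^T|r|, \tag{3.9}$$

where $C_0$ is the absolute constant supplied by the next lemma. Note that the balance of the output in this lemma does not depend on that of the input.

LEMMA 3.4. *There is an absolute constant $C_0$ with the following property. If $(s^+,r^+,\pi^+)$ is $\epsilon$-balanced for $g^+=fl(Gg)$, then Algorithm 2.2 runs to completion, its output is $C_0du$-balanced for $g$, and*

$$|s-G^Ts^+|\le\epsilon\bar s,\qquad|r-G^Tr^+|\le\epsilon\bar r,\qquad|\pi-\pi^+|\le\epsilon|\pi^+|. \tag{3.10}$$

PROOF. The quantities $\bar s_j$, $\bar r_j$ and $\chi_j$ are computed with relative error $O(u)$, so the comparisons that involve them are correct to within a factor 2.

By Lemma 3.2, $|g-G^Tg^+|\le\epsilon|G^T||g^+|$. Together with (3.9) for the input this gives

$$|G^Ts^++G^Tr^+-g|\le\epsilon(\bar s+\bar r).$$

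In step 1, the entry with the smaller of the bounds $\bar s_j,\bar r_j$ is obtained by rotation, and the other by subtraction from $g_j$. Hence the first two inequalities of (3.10) hold after step 1. So does the first inequality of (3.9), since for a changed pair it involves only the error in one subtraction.

It follows from Lemma 3.2 that $E|s|\le2E\bar s\le6\bar s$. The same lemma, applied to $G^T$, gives $|s^+|\le2|G||s|$ and hence $\bar s\le2E|s|$. The corresponding inequalities hold for $r$. Since $G$ is orthogonal and $|s^+|^T|r^+|\le\bar s^T\bar r$, Lemma 3.3 yields

$$|\pi^+-s^Tr|\le\epsilon\,\bar s^T\bar r,\qquad \bar s^T\bar r\le C\big(|s^Tr|+\max_l\chi_l\big).$$

With $\Lambda=\max\{|\pi^+|,\max_l\chi_l\}$ we conclude that

$$|\pi^+-s^Tr|\le\epsilon\Lambda,\qquad|s|^T|r|\le C\Lambda.$$

If the algorithm stops in step 3, then $\Lambda\le2|\pi^+|$ and $|\pi-s^Tr|\le O(du)|s|^T|r|$. All the assertions follow.

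Otherwise $0<\Lambda\le2\chi_j$. Assume by symmetry that $|r_j|\ge|s_j|$, and put $D=r_j-s_j$. The computed $q$ satisfies $|q-s_jr_j|\le\epsilon\chi_j$. Since $\chi_j\le D^2$,

$$(|s_j|+|r_j|)^2\le D^2+4|s_jr_j|\le CD^2.$$

The computed discriminant in (2.7) therefore differs from $D^2$ by at most $\epsilon D^2$, and in particular is positive. Denote the new entries by $r_j'$ and $s_j'$. Using $|D|\le2|r_j|$ and $\chi_j\le|D|\bar s_j$, we obtain

$$|r_j'-r_j|\le\epsilon|r_j|\le\epsilon\bar r_j,\qquad|s_j'-s_j|\le\epsilon|s_j|+\epsilon\chi_j/|r_j|\le\epsilon\bar s_j.$$

This proves (3.10).

It remains to check (3.9) with absolute constants. We have $s_j'r_j'=q(1+O(u))$, so the second inequality, with $\eta=O(du)$, follows from the error bound for the inner product in $q$. For the first, let $w$ be the computed signed square root and put $y=(g_j+w)/2$ exactly. Then

$$y^2-g_jy+q=\tfrac14(w^2-g_j^2+4q)=O(u)(g_j^2+|q|)=O(u)y^2,$$

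because $|g_j|\le3|y|$ and $|q|\le2y^2$. Thus $y+q/y-g_j=O(u)|y|$. Since $r_j'$ and $s_j'$ agree with $y$ and $q/y$ to relative error $O(u)$, the first inequality of (3.9) holds. □

We can now analyse Algorithm 2.3. Given vectors $z_a$, define

$$M_a=\|K_a\|\|z_{a'}\|+\sum_c\|K_c\|\|z_c\|+\|f_a\|.$$

THEOREM 3.5. *Suppose that every $\theta_a>0$. Under the assumptions of this section Algorithm 2.3 runs to completion, and at every node the computed $z_a$ and $\pi_a$ satisfy, with $\eta=\epsilon$,*

$$\Big\|\theta_a^2z_a+K_az_{a'}-\sum_cK_c^Tz_c-f_a\Big\|\le\eta\big(\theta_a^2\|z_a\|+M_a\big), \tag{3.11a}$$

$$|\pi_a-z_a^TK_az_{a'}|\le\eta\|K_a\|\|z_a\|\|z_{a'}\|, \tag{3.11b}$$

$$\Big|\theta_a^2\|z_a\|^2+\pi_a-\sum_c\pi_c-z_a^Tf_a\Big|\le\eta\Big(\theta_a^2\|z_a\|^2+|\pi_a|+\sum_c|\pi_c|+\|z_a\|\|f_a\|\Big). \tag{3.11c}$$

PROOF. Lemma 3.1 applies at every node. The backward error bound for substitution is unaffected by the diagonal scaling in (3.2). Hence the computed blocks of (2.3) have the form $R_c^{-T}(K_c+\Delta K_c)$ with $\|\Delta K_c\|\le\epsilon\|K_c\|$, and $R_a^{-1}s_a$ is computed with normwise relative error $\epsilon$. Such errors in the $z_a$ preserve (3.11) up to a change of $\epsilon$, so we may take $z_a=R_a^{-1}s_a$ exactly.

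We first show, by induction from the root, that $(s_a,r_a,\pi_a)$ is $O(d^2u)$-balanced for $h_a$. This is clear at the root. Appending $0$ and $k_a$ preserves balance, so Lemma 3.4 applies to each rotation in step 2. If $a$ has children then there is at least one rotation, and the resulting $(s,r,\pi)$ is $C_0du$-balanced for $g$. The block $v$ in step 3 carries at least a fraction $1/(2d)$ of $|s|^T|r|$. Therefore every block $w$ satisfies

$$|\pi[w]-s[w]^Tr[w]|\le O(d^2u)\,|s[w]|^T|r[w]|, \tag{3.12}$$

with a constant that depends only on $C_0$. This completes the induction. At a leaf (3.12) holds directly. By (3.10) and step 3 we also have

$$\Big|\pi_a-\pi[a]-\sum_c\pi_c\Big|\le\epsilon\Big(|\pi_a|+|\pi[a]|+\sum_c|\pi_c|\Big). \tag{3.13}$$

By (3.10), undoing $G_t$ multiplies the vector $s^+$ by a matrix $P_t$ with $|P_t-G_t^T|\le\epsilon|G_t^T|$. By (3.10) and Lemma 3.2, we also have $r^+=(P_t')^Tr$ for another such matrix $P_t'$. Applying (3.3) to both sequences gives

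$$s=(W+\Delta W)z_a,\qquad R_a^Tr_a=(W+\Delta W')^Tr,$$

where $\nu(\Delta W)$ and $\nu(\Delta W')$ are at most $\epsilon\nu(W)$.

By (3.2), a row-wise small perturbation of the block $R_c^{-T}(K_c+\Delta K_c)$ is equivalent to a further perturbation of $K_c$ of norm $\epsilon\|K_c\|$. Consequently

$$R_c^Tr_c=(K_c+\Delta K_c')z_a,\qquad s[a]=\theta_a(I+E_1)z_a, \tag{3.14}$$

$$R_a^Tr_a=\theta_a(I+E_2)^Tr[a]+\sum_c(K_c+\Delta K_c'')^Tz_c, \tag{3.15}$$

where $\|E_1\|,\|E_2\|\le\epsilon$ and $\|\Delta K_c'\|,\|\Delta K_c''\|\le\epsilon\|K_c\|$. From (3.9) and (3.14),

$$\|\theta_ar[a]-(f_a-\theta_a^2z_a)\|\le\epsilon(\|f_a\|+\theta_a^2\|z_a\|). \tag{3.16}$$

Substitute (3.16) into (3.15). On the left of (3.15) use (3.14) for the parent of $a$, or $r_a=0$ at the root. The result is (3.11a).

In $|s_c|^T|r_c|$ the diagonal factor of $R_c$ cancels, so (3.2) and (3.14) bound this quantity by $C\|K_c\|\|z_c\|\|z_a\|$. Also $s_c^Tr_c=z_c^T(K_c+\Delta K_c')z_a$. Hence (3.12) gives (3.11b).

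Finally, (3.12), (3.14) and (3.16) give

$$|\pi[a]-z_a^T(f_a-\theta_a^2z_a)|\le\epsilon\|z_a\|(\|f_a\|+\theta_a^2\|z_a\|),$$

and (3.11c) follows from (3.13). □

The first two inequalities in (3.11) imply a version of the third in which $\|K_c\|\|z_c\|\|z_a\|$ replaces $|\pi_c|$, and similarly for $|\pi_a|$. That version can be arbitrarily weaker, and example (1.4) shows that it does not suffice for our purpose.

## 4 Backward stability.

We now show that (3.11) is enough to produce a structured perturbation.

LEMMA 4.1. *Let $\theta_a\ge0$, and let vectors $z_a$ and scalars $\pi_a$ satisfy* (3.11) *with $\eta$ below a sufficiently small absolute constant. Then*

$$\widetilde\theta_a^{\,2}z_a+\widetilde K_az_{a'}-\sum_c\kappa_c\widetilde K_c^Tz_c=\widetilde f_a\qquad\text{for all }a, \tag{4.1}$$

*where $\widetilde\theta_a$, $\widetilde K_a$, $\widetilde f_a$ and the scalars $\kappa_a$ are within normwise relative distance $O(\eta)$ of $\theta_a$, $K_a$, $f_a$ and $1$, respectively.*

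PROOF. Fix a node $a$. By (3.11c), relative changes of size at most $\eta$ in $\theta_a^2$, $\pi_a$, the $\pi_c$ and $f_a$ give the equality

$$\widetilde\theta_a^{\,2}\|z_a\|^2+(1+\delta_a')\pi_a-\sum_c(1+\delta_c'')\pi_c=z_a^Tf_a^*.$$

By (3.11b), we can add multiples of $z_a$ to $K_az_{a'}$ and to the $K_c^Tz_c$ to obtain vectors $\varphi_a$ and $\psi_c$ with

$$\begin{aligned}z_a^T\varphi_a&=(1+\delta_a')\pi_a,&\|\varphi_a-K_az_{a'}\|&\le O(\eta)\|K_a\|\|z_{a'}\|,\\ z_a^T\psi_c&=(1+\delta_c'')\pi_c,&\|\psi_c-K_c^Tz_c\|&\le O(\eta)\|K_c\|\|z_c\|.\end{aligned} \tag{4.2}$$

If $z_a=0$ then these $\pi$'s vanish, by (3.11b), and nothing is added.

The vector $\widetilde\theta_a^{\,2}z_a+\varphi_a-\sum_c\psi_c-f_a^*$ is now orthogonal to $z_a$. Its norm is $O(\eta)M_a$ by (3.11a), which also implies $\theta_a^2\|z_a\|\le2M_a$. Share this vector among $\varphi_a$, the $\psi_c$ and $f_a^*$ in proportion to the terms of $M_a$. Because of the orthogonality (4.2) remains true, and we obtain

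$$\widetilde\theta_a^{\,2}z_a+\varphi_a-\sum_c\psi_c=\widetilde f_a.$$

Having done this at every node, consider a child $c$ of $a$. Put

$$\kappa_c=\frac{1+\delta_c''}{1+\delta_c'},\qquad v=\varphi_c-K_cz_a,\qquad w=\psi_c/\kappa_c-K_c^Tz_c.$$

By (4.2), $z_c^Tv=w^Tz_a$. This is the compatibility condition for the two-sided perturbation of Kahan, Parlett and Jiang [12]. With $\dagger$ denoting the pseudo-inverse, define

$$\widetilde K_c=K_c+vz_a^\dagger+(z_c^\dagger)^Tw^T(I-z_az_a^\dagger).$$

Then $\widetilde K_cz_a=\varphi_c$, $\kappa_c\widetilde K_c^Tz_c=\psi_c$ and $\|\widetilde K_c-K_c\|\le O(\eta)\|K_c\|$. This remains true if $z_a=0$ or $z_c=0$, for then $v=0$ or $w=0$, respectively. Equation (4.1) follows. □

Conversely, (4.1) implies (3.11), up to an absolute constant, with $\pi_a=z_a^T\widetilde K_az_{a'}$. So the balance laws are necessary as well as sufficient. We can now prove the main result.

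THEOREM 4.2. *There is a polynomial $p$ with the following property. Let the tree method be applied, under the model* (3.1), *to any problem* (1.1) *whose blocks lie on a tree, and suppose that $\epsilon=p(d)u\le1/2$. The method terminates after $O(Nd^3)$ operations, and there are matrices $\widetilde A_{ij}$ with*

$$\|\widetilde A_{ij}-A_{ij}\|\le\epsilon\|A_{ij}\|\qquad\text{for all }i,j \tag{4.3}$$

*for which one of the following holds.*

(a) *The method returns $\widehat x$, and $\widehat x$ is an exact solution of*

$$\min_x\ \sum_{i\in\mathcal L}\omega_i^2\Big\|b_i-\sum_j\widetilde A_{ij}x_j\Big\|^2\quad\text{subject to}\quad\sum_j\widetilde A_{ij}x_j=b_i,\quad i\in\mathcal C, \tag{4.4}$$

*for positive scalars $\omega_i$ with $|\log\omega_i|\le\ell\epsilon$. In particular, if $\ell\epsilon\le1$ then the blockwise backward error of $\widehat x$ is at most $5\ell\epsilon$.*

(b) *The method reports singularity, and* (1.2) *fails for $\widetilde A$.*

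PROOF. We use $\epsilon$ in the generic sense of Section 3 and choose $p$ at the end to dominate all the polynomials that occur.

The symbolic computation has finitely many operations. For every sufficiently small real $\tau>0$, each discarded term causes a relative error of at most $u$, and each comparison has its symbolic outcome. Substituting such a $\tau$ therefore gives an execution of Algorithm 2.3 that obeys (3.1) and has all $\theta_a>0$. By Theorem 3.5 it cannot break down. Each radicand is a sum of squares or, by the proof of Lemma 3.4, within a factor 2 of a square, so the exponents remain integers. The outputs $z_a(\tau)$ and $\pi_a(\tau)$ satisfy (3.11) with $\eta=\epsilon$, uniformly in $\tau$.

Suppose that no negative exponent occurs in the $z_a$. Then the $z_a(\tau)$ converge as $\tau\to0$. So do the $\pi_a(\tau)$, which are monomials and are bounded by (3.11b). The limits satisfy (3.11) for the original values $\theta_a\in\{0,1\}$, and Lemma 4.1 gives (4.1).

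Let $J_{av}$ be the coefficient of $z_v$ in equation $a$ of (4.1), for neighbours $a$ and $v$. Put $\Pi_a=1$ at the root and $\Pi_a=\kappa_a\Pi_{a'}$ elsewhere. Then

$$\Pi_aJ_{av}=-(\Pi_vJ_{va})^T,\qquad|\log\Pi_a|\le\ell\epsilon.$$

For a row $i$ and a column $j$ set $\widetilde A_{ij}=J_{ij}$ if they are joined, and $\widetilde A_{ij}=0$ otherwise. These blocks satisfy (4.3). Equations (4.1) become

$$\widetilde\theta_i^{\,2}z_i+\sum_j\widetilde A_{ij}\widehat x_j=\widetilde f_i\quad\text{for all }i,\qquad\sum_i\widetilde A_{ij}^T(\Pi_iz_i)=0\quad\text{for all }j, \tag{4.5}$$

with $\widetilde\theta_i=0$ for $i\in\mathcal C$. These are the optimality conditions for (4.4) with right-hand sides $\widetilde f_i$ and weights $\omega_i^2=\Pi_i/\widetilde\theta_i^{\,2}$. By convexity they are sufficient.

To restore the right-hand sides, note that $\|\widetilde f_i-b_i\|\le\epsilon\|b_i\|$. There is therefore a positive multiple of an orthogonal matrix, within $\epsilon$ of $I$, that maps $\widetilde f_i$ to $b_i$. Multiply block row $i$ by this matrix and, for $i\in\mathcal L$, divide $\omega_i$ by its norm. This gives (4.4).

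Now fix $p$. If $\ell\epsilon\le1$, absorbing $\omega_i$ into block row $i$ gives relative perturbations of size at most $e^{\ell\epsilon}(1+\epsilon)-1\le5\ell\epsilon$. This proves (a).

Suppose instead that the least exponent among the nonzero entries of the $z_a$ is $-k<0$. Multiply all the $z_a$ and $f_a$ by $\tau^k$ and all the $\pi_a$ by $\tau^{2k}$. This preserves (3.11). In the limit $f=0$ and $z\ne0$, so the same argument gives a nonzero solution of (4.5) with every $\widetilde f_i=0$.

Multiplying the second equation of (4.5) by $\widehat x_j^T$ and summing over $j$ yields $\sum_{i\in\mathcal L}\Pi_i\widetilde\theta_i^{\,2}\|z_i\|^2=0$. Hence $z_i=0$ for $i\in\mathcal L$, and $\widetilde A\widehat x=0$. If $\widehat x\ne0$, the second condition in (1.2) fails. If $\widehat x=0$, the vectors $\Pi_iz_i$, $i\in\mathcal C$, form a nonzero left null vector of $\widetilde A_{\mathcal C}$, and the first condition fails. □

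The bound (4.3) is independent of the size of the tree, which enters only through the scalar weights. In particular, the constraints are satisfied exactly after perturbations whose size does not grow with $N$.

## 5 Smoothing and optimal control.

Consider the state space model

$$x_k=F_kx_{k-1}+G_kw_k+c_k,\qquad y_k=H_kx_k+L_kv_k,\qquad k=0,\dots,M, \tag{5.1}$$

where $M\ge1$, the term containing $F_0$ is absent, and all dimensions are at most $n$. If the $w_k$ and $v_k$ are independent standard normal vectors, the smoothed states are obtained by minimizing $\sum_k(\|w_k\|^2+\|v_k\|^2)$ subject to (5.1). The covariances $G_kG_k^T$ and $L_kL_k^T$ and the matrices $F_k$ may be singular.

In the linear-quadratic control problem the $v_k$ are absent, so that $H_kx_k=y_k$ is a state constraint, which may be empty. The $w_k$ are the controls, and we minimize $\sum_k(\|b_k-C_kx_k\|^2+\|D_kw_k\|^2)$.

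In both problems the states and state equations form a path, to which the other blocks are attached as short branches. So both have the form (1.1) on a tree, with $d=O(n)$ and $N,\ell=O(M)$.

COROLLARY 5.1. *There is a polynomial $p$ such that the following holds under the model* (3.1) *when $\epsilon=p(n)u$ satisfies $M\epsilon\le1$. Apply the tree method to either problem, at a cost of $O(Mn^3)$ operations, and suppose that it does not report singularity.*

(a) *The computed $\widehat x_0,\dots,\widehat x_M$ are the exact smoothed states, for the given observations $y_k$, of a single model of the form* (5.1). *Each $F_k$, $H_k$ and $c_k$ has normwise relative perturbation at most $\epsilon$, and each $G_k$ and $L_k$ at most $M\epsilon$.*

(b) *The computed states and controls are together exactly feasible and optimal for a single control problem of the same form. Each $F_k$, $G_k$, $H_k$ and $c_k$ has normwise relative perturbation at most $\epsilon$, and each $C_k$, $D_k$ and $b_k$ at most $M\epsilon$.*

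PROOF. Apply Theorem 4.2(a). In the $k$th perturbed state equation the coefficient of $x_k$ is $I+E_k$, with $\|E_k\|\le\epsilon$. Multiplying this constraint by $(I+E_k)^{-1}$ restores the form (5.1).

For (b), absorb the weights into $C_k$, $b_k$ and $D_k$. For (a), the perturbed objective consists of terms $\omega^2\|(I+E)w_k\|^2$ and similar terms in the $v_k$. Take $\omega(I+E)w_k$ as the new noise vector, and likewise for $v_k$. This multiplies $G_k$ and $L_k$ on the right by matrices within $O(M\epsilon)$ of $I$ and leaves the states unchanged. Enlarging $p$ absorbs the constants. □

The smoother never reports singularity if every $L_k$ has full row rank and smallest singular value greater than $\epsilon\|L_k\|$. In that case the columns belonging to the $x_k$ and $v_k$ in the perturbed constraint matrix have full row rank, and $w=v=0$ forces $x=0$, so (1.2) holds for every perturbation (4.3). No observability, controllability or stability assumption on (5.1) is needed.

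Theorem 4.2 applies equally to descriptor systems, in which $x_k$ has a possibly singular coefficient, and to models that branch. A structure with cycles is covered only after blocks have been merged to form a tree, and the bounds then refer to the merged blocks.

We have not tried to minimize the degree of $p$, and we report no numerical experiments. We do not know whether the factor $\ell$ in the bound for the weights can be removed without increasing the precision.
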